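# Fourth Order Hierarchical Approximate Factorization of Sparse SPD Matrices by Random Rounding of Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical approximate factorizations truncate the singular values of scaled off-diagonal blocks at a tolerance $\varepsilon$. Both standard truncation and the second-order scheme of Klockiewicz et al. can leave a preconditioned condition number of order $\varepsilon^2\kappa$, where $\kappa$ is the condition number of the matrix. We replace truncation by random rounding: a singular value $\sigma<\varepsilon$ is raised to $\varepsilon$ with probability $\sigma^2/\varepsilon^2$, and is set to zero otherwise. The block sparsity of the factors is unchanged, and a block with geometrically decaying singular values retains only a bounded number of extra variables.

We analyze the multilevel algorithm in exact arithmetic, applied after a small diagonal shift. For uniformly elliptic second-order systems on 2D and 3D grids, with $\varepsilon$ small and at most the reciprocal of the number of levels, the preconditioned condition number is $O(1+\varepsilon^4\kappa)$ up to logarithmic factors, with high probability. A similar bound holds for any sparse SPD matrix and any partition with boundedly many neighbors per interface. It uses level-dependent tolerances and has an extra factor, the largest diagonal entry of the normalized inverse. Order four is optimal among two-level schemes that reweight the small singular values and remove at least half of them. We do not bound the ranks of the computed blocks a priori.

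## 1. Introduction

We consider the system
$$Ax=b,\qquad A\in\mathbb R^{n\times n},$$
where $A$ is sparse and symmetric positive definite (SPD), with $\|A\|_2=1$ and condition number $\kappa$. Sparsified Nested Dissection (spaND) [2] and related methods [3, 4] build a preconditioner $M\approx A$ by block elimination, and shrink the separators as they proceed.

To shrink a part $p$ of a separator, with neighbors $w$, one scales the trailing matrix and computes an SVD:
$$T=\begin{pmatrix}I&T_{pw}\\T_{wp}&T_{ww}\end{pmatrix},\qquad T_{pw}=U\Sigma V^\top .$$
The standard, first-order, scheme sets the singular values below $\varepsilon$ to zero. This decouples the corresponding variables without fill-in, at an error of size $\varepsilon$. Klockiewicz, Cambier, Humble, Tchelepi and Darve [1] keep the discarded coupling in the triangular factors, so that the error becomes
$$\sum_{\sigma_i<\varepsilon}\sigma_i^2\,v_iv_i^\top. \tag{1.1}$$
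They showed that this halves the two-level bound on the number of Conjugate Gradient (CG) iterations, and they observed the same halving in multilevel runs.

Squaring the error thus gains only a factor of two. The reason is that (1.1) is positive semidefinite. The errors of different interfaces never cancel, and together they act like a diagonal shift of size $\varepsilon^2$. The preconditioned condition number can therefore be of order $\varepsilon^2\kappa$ for both schemes.

In this paper we remove the bias. The construction of [1] extends to any new singular values $\hat\sigma_i$, with error
$$\sum_i(\sigma_i^2-\hat\sigma_i^2)\,v_iv_i^\top. \tag{1.2}$$
We round each $\sigma_i^2<\varepsilon^2$ at random to $0$ or $\varepsilon^2$, so that (1.2) has mean zero. Informally, a low-energy vector is spread over many interfaces, so it feels only the variance of the errors, which is of order $\varepsilon^4$. The term *fourth order* refers to this effect on the condition number. The 2-norm of a single error is still of order $\varepsilon^2$.

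### 1.1. Context

Scaling before compression was developed in [2, 4, 5]. For general SPD matrices, Xia's eSIF factorization [6] also has a semidefinite second-order error. With $\ell$ levels, it satisfies $\kappa(M^{-1}A)\le1+((1+\varepsilon^2)^\ell-1)\kappa$. We know of no earlier bound of higher order in $\varepsilon$ for a method that compresses each block using only that block.

Another remedy is to make the factorization exact on prescribed near-kernel vectors [7, 8]. This can be very effective, but the vectors must be supplied. Our scheme does not use them.

### 1.2. Contributions

1. We introduce the fourth-order scheme and bound the number of variables that it retains in a given block (Proposition 2.2).
2. We prove a multilevel bound for any sparse SPD matrix and any partition with boundedly many neighbors per interface (Theorem 4.1). On a grid, with small, geometrically decreasing tolerances, it gives $\kappa(M^{-1}A)=O(1+\varepsilon^4\kappa\,\tau\log n)$ with high probability, where $\tau=\max_i(A^{-1})_{ii}$.
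3. For elliptic systems in 2D and 3D, one small tolerance $\varepsilon\le1/\ell$ on all $\ell$ levels gives $O(1+\varepsilon^4\kappa)$, up to logarithmic factors (Theorem 4.2). The bound on CG iterations falls from order $1+\varepsilon\sqrt\kappa$ to order $1+\varepsilon^2\sqrt\kappa$, up to these factors.
4. We exhibit elliptic matrices on which the first- and second-order schemes have condition number at least $c\,\varepsilon^2\kappa$. On the same matrices, every two-level reweighting that removes half of the small singular values has condition number at least $c\,\varepsilon^4\kappa$ (Theorem 4.5).

Section 2 describes one step, and Section 3 the multilevel algorithm. Section 4 contains the analysis, with two proofs deferred to the appendices. We conclude in Section 5.

## 2. Second- and fourth-order approximation schemes

Throughout, $|\cdot|$ is the Euclidean norm. All schemes use the SVD and an absolute threshold on the scaled block. (The implementation in [1] uses pivoted QR and a relative threshold.)

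### 2.1. Reweighting the singular values

Write $T_{pw}=U\Sigma V^\top$ with $U$ square and orthogonal and $\Sigma$ square and diagonal. The columns $v_i$ of $V$ with $\sigma_i>0$ are orthonormal, and the others are zero.

**Lemma 2.1.** *For every diagonal matrix $\hat\Sigma$,*
$$\begin{pmatrix}U&\\V(\Sigma-\hat\Sigma)&I\end{pmatrix}\begin{pmatrix}I&\hat\Sigma V^\top\\V\hat\Sigma&T_{ww}\end{pmatrix}\begin{pmatrix}U^\top&(\Sigma-\hat\Sigma)V^\top\\&I\end{pmatrix}=T+\begin{pmatrix}0&0\\0&V(\Sigma^2-\hat\Sigma^2)V^\top\end{pmatrix}.$$

*Proof.* Let $G=(\Sigma-\hat\Sigma)V^\top$ and $B=\hat\Sigma V^\top$. The upper blocks of the product are $I$ and $U(G+B)=T_{pw}$. The lower right block is $T_{ww}+(G+B)^\top(G+B)-B^\top B$. ∎

A *reweighting step* replaces $T$ by the middle matrix. Its new coordinates on $p$ are
$$U^\top z_p+(\Sigma-\hat\Sigma)V^\top z_w. \tag{2.1}$$
Variables with $\hat\sigma_i=0$ are decoupled and leave the system. The block $T_{ww}$ does not change, so there is no fill-in.

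The full second-order scheme of [1] takes $\hat\sigma_i=0$ if $\sigma_i<\varepsilon$, and $\hat\sigma_i=\sigma_i$ otherwise. The first-order scheme has the same middle matrix, but omits the second term in (2.1).

### 2.2. Fourth-order scheme

Keep $\hat\sigma_i=\sigma_i$ if $\sigma_i\ge\varepsilon$. For $\sigma_i<\varepsilon$, set
$$\hat\sigma_i=\begin{cases}\varepsilon&\text{with probability }\sigma_i^2/\varepsilon^2,\\0&\text{otherwise.}\end{cases}\tag{2.2}$$
Within a block we make these choices by systematic sampling [9]. Lay intervals of lengths $\sigma_i^2/\varepsilon^2$ end to end, draw $\theta$ uniformly from $[0,1)$, and select the intervals that meet $\theta+\mathbb Z$. Each block uses a new independent draw. Clearly
$$\mathbb E\,\hat\Sigma^2=\Sigma^2,\qquad\|\Sigma-\hat\Sigma\|\le\varepsilon,\qquad\|\Sigma^2-\hat\Sigma^2\|\le\varepsilon^2. \tag{2.3}$$
Define $r_\varepsilon(T_{pw})=\sum_i\min(1,\sigma_i^2/\varepsilon^2)$.

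**Proposition 2.2.** *The step retains at most $\lceil r_\varepsilon(T_{pw})\rceil$ variables, and $r_\varepsilon(T_{pw})$ on average. It does not increase the expected value of $r_\varepsilon$ for the off-diagonal block row of any other interface.*

*Proof.* An interval of length $s$ contains at most $\lceil s\rceil$ points of $\theta+\mathbb Z$ if it is half-open, and $s$ points on average. This proves the first claim.

For another interface $q$, let $V_q$ consist of the rows of $V$ that belong to $q$. In the Gram matrix $G_q$ of its block row, the step replaces the term $V_q\Sigma^2V_q^\top$ by $V_q\hat\Sigma^2V_q^\top$. Hence $\mathbb EG_q$ is unchanged. The function $G\mapsto\operatorname{tr}\min(I,G/\varepsilon^2)$ is concave, so Jensen's inequality applies. ∎

If the singular values below $\varepsilon$ satisfy $\sigma_{i+1}\le q\sigma_i$ with $q<1$, then at most $\lceil(1-q^2)^{-1}\rceil$ more variables are retained than by truncation.

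### 2.3. Contrast with related work

Unbiased sampling of rank-one terms underlies spectral sparsification [10]. Kyng and Sachdeva [11] used it within Gaussian elimination for graph Laplacians, and our use of a matrix martingale follows theirs. Their samples are themselves Laplacians, so the kernel is preserved automatically. No such structure is available here.

Random selection of singular vectors appears in gradient compression [12] and in tensor networks [13]. There the compressed object itself is made unbiased. We make its Gram matrix unbiased, which is the right choice because the triangular factors of [1] absorb the linear error. That centered noise moves the bottom of a spectrum only at second order is familiar from weakly disordered Schrödinger operators [14].

## 3. Hierarchical multilevel algorithm

### 3.1. Partitions

At each level $j=1,\dots,\ell$, the unknowns that do not belong to an interior of an earlier level are divided into *interiors* and *interfaces*. For $j>1$, each of these is a union of interfaces of level $j-1$. Level $\ell$ has no interfaces.

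The interfaces of each level carry a symmetric neighbor relation, which contains the nonzero pattern of the symbolic block elimination. We assume that every interface has at most $\Delta$ neighbors, counting itself. We write $w(p)$ for the union of the other neighbors of $p$. Fix a coloring of each level with at most $\Delta$ colors in which distinct neighbors have different colors.

The main example is the *Cartesian partition* in dimension $d\in\{2,3\}$. Each unknown is attached to a site of $\{1,\dots,2^\ell-1\}^d$, and $A$ couples only sites at $\ell_\infty$-distance at most one.

At level $j$, the hyperplanes $x_i\in2^j\mathbb Z$ cut the lattice into cubical cells. The open cells give the interiors. The open faces, open edges and vertices are the interfaces. Two interfaces are neighbors if they lie in a common closed cell, so $\Delta=5^d$ suffices.

### 3.2. The factorization

**Algorithm 3.1.** The input is $A$, a shift $\mu\in[0,1]$, and tolerances $\varepsilon_j\ge0$. Start from $T=A_\mu:=A+\mu I$. For $j=1,\dots,\ell$:

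1. Merge the remaining variables into the interiors and interfaces of level $j$, and eliminate the interiors exactly.
2. Scale every interface $p$ by its Cholesky factor, so that $T_{pp}=I$.
3. Color by color, apply the fourth-order step with tolerance $\varepsilon_j$ to every interface.

Taking $\varepsilon_j=0$ makes a level exact.

Each vector $u\in\mathbb R^n$ has, at any moment, eliminated coordinates $\zeta$ and active coordinates $z$. The map $u\mapsto(\zeta,z)$ is linear and invertible. Define the current approximation $M$ by
$$u^\top Mu=|\zeta|^2+z^\top Tz .$$
Then $M$ is SPD exactly when $T$ is. Initially $M=A_\mu$, and at the end $M$ is the factored preconditioner. Elimination and scaling do not change $M$. By Lemma 2.1, a step on $p$ adds to $u^\top Mu$ the quantity
$$\sum_i(\sigma_i^2-\hat\sigma_i^2)\,(v_i^\top z_{w(p)})^2. \tag{3.1}$$

### 3.3. Cost

Work and storage depend on the block sizes in the same way as for the full second-order scheme. As in [1, 2], a complexity estimate requires an assumption on the singular values of the computed blocks.

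If $\sigma_i\le Ke^{-i/r}$ with $K\ge\varepsilon$, comparison with an integral gives
$$r_\varepsilon\le r\log(K/\varepsilon)+r/2 .$$
The corresponding bound for truncation is $r\log(K/\varepsilon)$. If $\sigma_i\le(r/i)^\beta$ with $\beta>1/2$, then $r_\varepsilon\le\frac{2\beta}{2\beta-1}\,r\varepsilon^{-1/\beta}$.

For elliptic problems, the results below give a bounded condition number at $\varepsilon\approx\kappa^{-1/4}$, up to logarithms, whereas truncation can require $\varepsilon\approx\kappa^{-1/2}$. To leading order, this halves the rank bound in the first model. In the second model it takes the square root of the dependence on $\kappa$.

## 4. Multilevel preconditioner analysis

The letters $c,C$ denote positive constants that depend only on $\Delta$, and hence only on $d$ for the Cartesian partition. Fix $\delta\in(0,1/2]$ and put $\Lambda=\log(2n/\delta)$. We say that the algorithm *succeeds* if it does not break down and
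$$\tfrac12A_\mu\preceq M\preceq\tfrac32A_\mu .$$
Since $A\preceq A_\mu\preceq(1+\mu\kappa)A$, success implies
$$\kappa(M^{-1}A)\le3(1+\mu\kappa). \tag{4.1}$$

### 4.1. Main results

Call the treatment of one color a *sweep*. Number all sweeps $t=1,2,\dots$, and let $j(t)$ be the level of sweep $t$.

Let $X$ be a union of interfaces of level $j(t)$, and let $s<t$. Define $\mathrm{nb}_s(X)$ as the union of the level-$j(s)$ interfaces that neighbor a level-$j(s)$ interface contained in $X$. Put
$$\mathrm{dep}_t(X)=X\cup\bigcup_{s<t}\mathrm{dep}_s(\mathrm{nb}_s(X)).$$
Let $\nu_j$ be the largest number of unknowns in $\mathrm{dep}_t(w(p))$, where $p$ has level $j$ and is treated in sweep $t$. This number depends only on the partition and its coloring.

**Theorem 4.1.** *Let $A$ be SPD with $\|A\|_2=1$, and let $\tau=\max_i(A^{-1})_{ii}$. Suppose that $0<\mu\le1$ and*
$$\sum_j\varepsilon_j\le2,\qquad\tau\Lambda\max_j\nu_j\varepsilon_j^2\le c,\qquad\mu\ge C\tau\Lambda\sum_j\nu_j\varepsilon_j^4 .$$
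*Then Algorithm 3.1 succeeds with probability at least $1-\delta$.*

For the Cartesian partition with boundedly many unknowns per site, $\nu_j=O(2^{jd})$; see (A.1). Take $\varepsilon_j=2^{-d(j-1)/2}\varepsilon$ with $\varepsilon^2\tau\Lambda$ sufficiently small. Then the smallest permitted shift gives
$$\kappa(M^{-1}A)\le3+O(\varepsilon^4\kappa\,\tau\Lambda).$$

For elliptic problems, the tolerance need not decrease with the level. Let $u_x$ be the part of $u$ at site $x$, and let $|\nabla\phi(x)|^2=\sum_i(\phi(x+e_i)-\phi(x))^2$. We call $A$ *$\gamma$-elliptic*, for $\gamma\ge1$, if for every $u$ there is a function $\phi:\mathbb Z^d\to[0,\infty)$ with
$$|u_x|\le\phi(x),\qquad\sum_x\phi(x)^2\le\gamma|u|^2,\qquad\sum_x|\nabla\phi(x)|^2\le\gamma\,u^\top Au. \tag{4.2}$$
If $\gamma A$ dominates the componentwise Dirichlet grid Laplacian, one may take $\phi(x)=|u_x|$. This covers diffusion with rough coefficients of bounded contrast and, by Korn's inequality, clamped compressible elasticity. For such matrices, $\tau\le C\gamma$ in 3D and $\tau\le C\gamma\log(2\kappa)$ in 2D; see Appendix A.

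**Theorem 4.2.** *Let $A$ be $\gamma$-elliptic with $\|A\|_2=1$, and use the Cartesian partition. Suppose $\varepsilon_j\le\varepsilon$ on every level, where $0<\varepsilon\le1/\ell$. Put $L=\log(e/\varepsilon)$ if $d=2$, and $L=1$ if $d=3$. If*
$$C\gamma^2\,\ell L\Lambda^2\,\varepsilon^4\le\mu\le1,$$
*then Algorithm 3.1 succeeds with probability at least $1-\delta$. With the smallest such shift,*
$$\kappa(M^{-1}A)\le3+C\gamma^2\,\ell L\Lambda^2\,\varepsilon^4\kappa .$$

### 4.2. Control of the active coordinates

The main difficulty is that the trailing matrices are no longer Galerkin restrictions of $A$. By (2.1), every promoted variable mixes in the coordinates of its neighbors, and the mixture is rescaled on each later level. The next lemma controls this for every outcome of the rounding.

Let $z^t$ and $T_t$ be the active coordinates of $u$ and the trailing matrix just before sweep $t$.

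**Lemma 4.3.** *Suppose that $\sum_j\varepsilon_j\le2$, that every step satisfies $\|\Sigma-\hat\Sigma\|\le\varepsilon_j$, and that all trailing matrices before sweep $t$ are SPD. Then for every $u$ and every union $X$ of interfaces of level $j(t)$,*
$$|z^t_X|\le C|u_X|+C\sum_{s<t}\varepsilon_{j(s)}\,\big|z^s_{\mathrm{nb}_s(X)}\big|. \tag{4.3}$$

*Proof.* Interfaces of one color are not neighbors, so their steps do not affect one another. By (2.1),
$$z^{s+1}=R_s(P_s+N_s)z^s,\qquad z^1=R_0u .$$
The three maps are as follows.

- $P_s$ applies $U^\top$ on each treated interface and deletes the decoupled coordinates.
- The block row of $N_s$ for a treated interface $p$ consists of the retained rows of $(\Sigma-\hat\Sigma)V^\top$. It has norm at most $\varepsilon_{j(s)}$ and acts only on $w(p)$. The other block rows vanish.
- $R_s$ is the identity within a level. At the start of a level it merges, deletes the interior coordinates, and scales.

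Let $T_s'$ be the trailing matrix just after sweep $s$, with $T_0'=A_\mu$. A Schur complement minimizes over the eliminated variables, so
$$(R_s\xi)^\top T_{s+1}(R_s\xi)\le\xi^\top T_s'\xi. \tag{4.4}$$
Passing from $T_s$ to $T_s'$ removes some squares and replaces $\Sigma$ by $\hat\Sigma$. Therefore
$$(P_s\xi)^\top T_s'(P_s\xi)\le\xi^\top T_s\xi+2\varepsilon_{j(s)}\sum_p|\xi_p|\,|\xi_{w(p)}|\le\xi^\top T_s\xi+2\sqrt\Delta\,\varepsilon_{j(s)}|\xi|^2. \tag{4.5}$$

Define $H_{s+1,s}=R_s$ and $H_{k+1,s}=R_kP_kH_{k,s}$. These maps are local: the output on an interface $p$ depends only on the input located in $p$, and that input produces no other output.

Fix $s<t$. For $s<k\le t$, put $h_k=\|H_{k,s}^\top T_kH_{k,s}\|$. Let $1_p\xi$ be the part of $\xi$ located in $p$. The diagonal blocks of $T_k$ are identities, so locality gives
$$|H_{k,s}\xi|^2=\sum_p(H_{k,s}1_p\xi)^\top T_k(H_{k,s}1_p\xi)\le h_k|\xi|^2 .$$
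Together with (4.4) and (4.5), this yields $h_{k+1}\le(1+2\sqrt\Delta\,\varepsilon_{j(k)})h_k$.

To start the recursion, note that $h_{s+1}\le\|T_s'\|$. We have $\|T_0'\|\le2$. For $s\ge1$, the matrix $T_s'$ is SPD with identity diagonal blocks and at most $\Delta$ nonzero blocks per block row, so $\|T_s'\|\le\Delta$. Since $\sum_k\varepsilon_{j(k)}\le2\Delta$, we conclude that $\|H_{t,s}\|\le C$.

Finally, unrolling the recursion for $z^t$ gives
$$z^t=H_{t,0}u+\sum_{1\le s<t}H_{t,s}N_sz^s .$$
Restrict this identity to $X$. Locality, the bound on $\|H_{t,s}\|$, and
$$|1_XN_sz^s|\le\sqrt\Delta\,\varepsilon_{j(s)}\,|z^s_{\mathrm{nb}_s(X)}|$$
prove (4.3). ∎

We will combine (4.3) with the discrete Gronwall inequality:
$$\beta_t\le C\Big(1+\sum_{s<t}\varepsilon_{j(s)}\beta_s\Big)\ \text{ for all }t\quad\Longrightarrow\quad\beta_t\le C\prod_{s<t}\big(1+C\varepsilon_{j(s)}\big)\le C'. \tag{4.6}$$

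### 4.3. Concentration of the error

We use the matrix Freedman inequality [15]. Let $Y_k$ be a martingale of symmetric $n\times n$ matrices with $Y_0=0$. Suppose its increments satisfy $\|D_k\|\le R$ and $\|\sum_k\mathbb E_{k-1}D_k^2\|\le v$ almost surely. Then
$$\Pr\Big(\max_k\|Y_k\|\ge\theta\Big)\le2n\exp\Big(-\frac{\theta^2/2}{v+R\theta/3}\Big). \tag{4.7}$$

**Proposition 4.4.** *Suppose there are deterministic numbers $a_j,b_j$ such that, as long as the earlier trailing matrices are SPD, every $u$ satisfies*
$$|z_{w(p)}|^2\le a_j\,u^\top A_\mu u,\qquad\sum_p|z_{w(p)}|^2\le b_j\,u^\top A_\mu u .$$
*Here $p$ runs over the level-$j$ interfaces reached, and $z_{w(p)}$ is taken when $p$ is treated. Put*
$$R=\max_j\varepsilon_j^2\min(a_j,b_j),\qquad v=\sum_j\varepsilon_j^4a_jb_j .$$
*If $v+R/6\le1/(8\Lambda)$, the algorithm succeeds with probability at least $1-\delta$.*

*Proof.* Let $M_k$ be the approximation after $k$ rounding steps, and let
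$$Y_k=A_\mu^{-1/2}(M_k-A_\mu)A_\mu^{-1/2}.$$
Stop this process as soon as $\|Y_k\|\ge1/2$. Until then all trailing matrices are SPD, so the algorithm can proceed and the hypotheses apply.

Suppose step $k$ treats $p$ on level $j$. Let $F$ be the map $A_\mu^{1/2}u\mapsto V^\top z_{w(p)}$. It is determined before the step, and $\|F\|^2\le\min(a_j,b_j)$. By (3.1), the increment is
$$D_k=F^\top(\Sigma^2-\hat\Sigma^2)F .$$
By (2.3), it has conditional mean zero and norm at most $R$. Moreover,
$$D_k^2\preceq\|F\|^2\,F^\top(\Sigma^2-\hat\Sigma^2)^2F\preceq a_j\varepsilon_j^4\,F^\top F .$$
The matrices $F^\top F$ of level $j$ sum to at most $b_jI$. Thus the predictable variation is at most $vI$. Apply (4.7) with $\theta=1/2$. ∎

*Proof of Theorem 4.1.* Induction using (4.3) and (4.6) gives
$$|z_X^t|\le C\,|u_{\mathrm{dep}_t(X)}| \tag{4.8}$$
for every $X$. Each entry of $u$ satisfies $u_i^2\le(A^{-1})_{ii}\,u^\top Au$. Taking $X=w(p)$ shows that we may use $a_j=C\nu_j\tau$.

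Taking $X$ to be the union of all interfaces gives $|z^t|^2\le C|u|^2\le(C/\mu)\,u^\top A_\mu u$. A level has at most $\Delta$ sweeps, and each interface belongs to at most $\Delta$ of the sets $w(p)$. So we may use $b_j=C/\mu$. The hypotheses of the theorem now make both $v$ and $R$ at most $1/(16\Lambda)$. ∎

Theorem 4.2 follows from sharper values of $a_j$ and $b_j$, computed in Appendix A.

### 4.4. Order two for truncation, and the optimality of order four

Lemma 4.3 also applies to the full second-order scheme. With $\mu=0$ and $\sum_j\varepsilon_j\le2$, formulas (3.1) and (4.8) give $A\preceq M\preceq A+C\sum_j\varepsilon_j^2\,I$. The next theorem, proved in Appendix B, shows that this order is attained. It also shows that no way of choosing the weights, deterministic or random, improves on order four in the two-level setting.

**Theorem 4.5.** *Let $d\in\{2,3\}$, let $0<\varepsilon\le c$, and let $\ell\ge C$. There is a $C$-elliptic matrix $A$, with at most one unknown per site and $\kappa\asymp4^\ell$, for which the following hold when $\varepsilon_1=\varepsilon$.*

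*(a) The first-order and full second-order schemes, with no shift and any tolerances on the later levels, give*
$$\kappa(M^{-1}A)\ge c\,\varepsilon^2\kappa .$$

*(b) Choose any shift $\mu\in[0,1]$. Replace the level-one singular values below $\varepsilon$ by arbitrary numbers, at least half of them zero, and perform the later levels exactly. If $M$ is SPD, then*
$$\kappa(M^{-1}A)\ge c\,\varepsilon^4\kappa .$$

*The rule (2.2) removes each of these singular values with probability at least $3/4$.*

Methods that use known near-kernel vectors [7, 8] lie outside the class considered in (b).

## 5. Conclusions

The second-order scheme leaves an error of one sign, and that error limits the quality of the preconditioner. Random rounding of the squared singular values centers the error without changing the block sparsity. Under the hypotheses of Theorem 4.2, it replaces $\varepsilon^2\kappa$ by $\varepsilon^4\kappa$, up to logarithms, for the full multilevel algorithm. The resulting gain in the CG bound grows like $1/\varepsilon$, compared with the factor of two between the first- and second-order schemes.

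Three limitations remain. Proposition 2.2 controls the ranks within a level, but we have not proved that rounding cannot enlarge the ranks on later levels. The general bound improves on truncation only when $\varepsilon^2\tau\Lambda$ is small. Finally, our constants are pessimistic and we report no experiments, so the gain at practical tolerances remains to be measured.

## Appendix A. Proof of Theorem 4.2

Put $m_t=2^{j(t)}$ and $r_t=\sum_{s\le t}m_s$, so that $m_t\le r_t\le Cm_t$. For an interface $p$ of level $j(t)$, let $\omega_t(p)$ be the box of lattice points within $\ell_\infty$-distance $r_t$ of $p$. For fixed $t$, these boxes cover each point at most $C$ times.

If $s<t$ and $q\subset\mathrm{nb}_s(p)$ is an interface of level $j(s)$, then
$$\omega_s(q)\subset\{x:\operatorname{dist}(x,p)\le m_s+r_s\}\subset\omega_t(p). \tag{A.1}$$
In particular, $\mathrm{dep}_t(p)$ lies in $\omega_t(p)$.

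Fix $u$ and take $\phi$ from (4.2). Set $\rho=\mu^{-1/2}\ge1$ and $\rho_t=\min(m_t,\rho)$. Define
$$\mathcal N_t(p)=\sum_{x\in\omega_t(p)}\big(\rho_t^{-1}\phi(x)^2+\rho_t|\nabla\phi(x)|^2\big),\qquad\mathcal E=\sum_{x\in\mathbb Z^d}\big(\rho^{-2}\phi(x)^2+|\nabla\phi(x)|^2\big).$$
By (4.2), $\mathcal E\le\gamma\,u^\top A_\mu u$.

**Step 1: $|z_p^t|^2\le C\mathcal N_t(p)$.** Let $I$ be an axis-parallel segment of $\lceil\rho_t\rceil$ lattice points that contains $x$. Compare $\phi(x)$ with each value of $\phi$ on $I$, and average. This gives
$$\phi(x)^2\le2\rho_t^{-1}\sum_I\phi^2+4\rho_t\sum_I|\nabla\phi|^2 .$$
Summing over parallel segments inside the box, we find that every hyperplane $\Pi$ orthogonal to a coordinate axis satisfies
$$\sum_{x\in\Pi\cap\omega_t(p)}\phi(x)^2\le4\,\mathcal N_t(p). \tag{A.2}$$
The interface $p$ lies in such a hyperplane, so $|u_p|^2\le4\mathcal N_t(p)$.

We claim that, for $s<t$,
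$$\sum_{q\subset\mathrm{nb}_s(p)}\mathcal N_s(q)\le C\,\mathcal N_t(p). \tag{A.3}$$
The boxes $\omega_s(q)$ have bounded overlap and lie in $\omega_t(p)$. The gradient terms satisfy the bound because $\rho_s\le\rho_t$.

If $m_s\ge\rho$, then $\rho_s=\rho_t$, and the remaining terms satisfy it too. If $m_s<\rho$, then $\rho_s=m_s$. By (A.1), the boxes then lie in a slab of at most $Cm_s$ hyperplanes. Apply (A.2) to each hyperplane and divide by $m_s$. This proves (A.3).

Now apply (4.3) with $X=p$. Induction using (A.3) and (4.6) completes Step 1.

**Step 2: the sum over a level.** Bounded overlap and $\rho_t\le\rho$ give
$$\sum_p\mathcal N_t(p)\le C(\rho^2/\rho_t)\,\mathcal E. \tag{A.4}$$

**Step 3: a single interface.** We show that
$$\mathcal N_t(p)\le CL\rho_t\,\mathcal E. \tag{A.5}$$
This is immediate if $m_t\ge\rho$. Otherwise put $m=m_t$. Split $\phi=\phi_{\rm lo}+\phi_{\rm hi}$ according to whether the Fourier variable $\xi\in[-\pi,\pi]^d$ satisfies $|\xi|\le1/m$. By Plancherel and Cauchy–Schwarz,
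$$\sum_x|\phi_{\rm hi}(x)|^2\le Cm^2\mathcal E,\qquad\sup_x|\phi_{\rm lo}(x)|^2\le C\mathcal E\int_{|\xi|\le1/m}\frac{d\xi}{|\xi|^2+\rho^{-2}} .$$
The integral is at most $C/m$ in 3D, and at most $C\log(2\rho)$ in 2D. Since $\mu\ge\varepsilon^4$, we have $\log(2\rho)\le CL$ in 2D.

The box $\omega_t(p)$ has at most $Cm^d$ points. Hence $\sum_{\omega_t(p)}\phi^2\le CLm^2\mathcal E$, which gives (A.5). The same calculation with $m=1$ and $\rho^2=\kappa$ gives the bounds on $\tau$ stated in Section 4.1.

**Conclusion.** Write $\varrho_j=\min(2^j,\rho)$. By Steps 1–3, Proposition 4.4 applies with
$$a_j=C\gamma L\varrho_j,\qquad b_j=C\gamma\rho^2/\varrho_j .$$
Therefore $v\le C\gamma^2\ell L\varepsilon^4/\mu$. The definitions of $R$ and $v$ also give $R\le\sqrt v$. The lower bound on $\mu$, with a sufficiently large constant, makes $v\le(16\Lambda)^{-2}$. Then $v+R/6\le1/(8\Lambda)$, and the theorem follows from (4.1). ∎

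## Appendix B. Proof of Theorem 4.5

**Construction.** Let $N=2^\ell$. Call a site a *corner* if all its coordinates are even, and a *center* if all are odd. Each such site in $\{1,\dots,N-1\}^d$ carries an unknown $g_x$. At corners outside this box, set $g=0$.

Call a site $x$ of the box *weak* if $x\equiv(2,1,\dots,1)\pmod 8$, and give it an unknown $f_x$. With $\alpha=c_0\varepsilon$ for a small constant $c_0$, define
$$u^\top A_0u=\sum_{a\text{ center}}\ \sum_{\substack{y\text{ corner}\\ \|y-a\|_\infty=1}}(g_a-g_y)^2+\sum_{x\text{ weak}}\sum_\pm(f_x-\alpha g_{x\pm e_1})^2 .$$
We have $\|A_0\|\asymp1$. Let $A=A_0/\|A_0\|$.

To check ellipticity, put $\bar g(x)=g_{2\lfloor x/2\rfloor}$ and $\phi(x)=\max(|u_x|,|\bar g(x)|)$. Adjacent corners are joined through a center, so $\sum|\nabla\bar g|^2\le Cu^\top Au$. At a weak site, with $a=x+e_1$,
$$|f_x|\le|f_x-\alpha g_a|+|g_a-\bar g(x)|+|\bar g(x)| .$$
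A similar bound holds at centers. Thus $\sum(\phi-|\bar g|)^2\le Cu^\top Au$, and (4.2) holds with $\gamma\le C$. The discrete Poincaré inequality applied to $\phi$ gives $\lambda_{\min}(A)\ge cN^{-2}$.

From now on, let $u$ be the vector with
$$g_x=\prod_i\sin(\pi x_i/N),\qquad f_x=\alpha g_{x+e_1}.$$
It is nonnegative and satisfies
$$|u|^2\asymp N^d,\qquad u^\top Au\le CN^{d-2}. \tag{B.1}$$
Consequently $\kappa\asymp N^2$.

**The first level.** The interiors are the centers, and each remaining unknown forms its own interface. Eliminate the centers from $A_\mu$. The resulting matrix $T$, before scaling, has diagonal entries of order one.

Each corner is coupled to another corner with strength of order one. Its singular value therefore exceeds $\varepsilon$ and is left unchanged.

Let $t_x$ be the off-diagonal column of a weak unknown. It is supported on the corners of the two cells adjacent to $x$, and its entries there are negative and of order $\alpha$. These supports are disjoint for different $x$. For small $c_0$, the scaled singular value $\sigma_x$ lies in $[c\varepsilon,\varepsilon/2]$. This proves the last assertion of the theorem.

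A coordinate vector at a center has no active coordinates after the first elimination. On this vector, every scheme under discussion agrees with $A_\mu$, so $\lambda_{\min}(A^{-1}M)\le C$. It therefore suffices to bound $u^\top Mu/u^\top Au$ from below.

**Part (a).** All weak variables are decoupled. For the second-order scheme, every term (3.1) is nonnegative, and hence
$$u^\top Mu\ge\sum_x(t_x^\top u)^2/T_{xx}\ge c\varepsilon^2N^d .$$
For the first-order scheme, the numbers $T_{xx}^{1/2}f_x$ are among the eliminated coordinates. Thus again $u^\top Mu\ge c\sum_xf_x^2\ge c\varepsilon^2N^d$. Dividing by the energy bound in (B.1) proves (a).

**Part (b).** With $s_x=\hat\sigma_x^2/\sigma_x^2\ge0$, we have
$$M=A+\mu I+\sum_x(1-s_x)\,t_xt_x^\top/T_{xx}.$$
Since $M$ is SPD and $s_x\ge0$, it follows that $\|M\|\le C$.

For large $N$, more than $70\%$ of the weak sites lie in $[N/20,19N/20]^d$. At least a fifth of all weak sites therefore lie in this region and have $s_x=0$. On the support of each such $t_x$, the entries of $(M-A)u$ are at least $c\varepsilon^2$. Hence
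$$|(M-A)u|\ge c\varepsilon^2N^{d/2},\qquad\text{while}\qquad|Au|\le(u^\top Au)^{1/2}\le CN^{d/2-1}.$$
If $\varepsilon^2N$ exceeds a sufficiently large constant, then
$$u^\top Mu\ge\frac{|Mu|^2}{\|M\|}\ge c\varepsilon^4N^d,$$
and (B.1) proves (b). Otherwise $\varepsilon^4\kappa\le C$, and (b) follows from $\kappa(M^{-1}A)\ge1$. ∎
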